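# Belief functions, inner measures, and the number of states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fagin and Halpern showed that a belief function on a finite frame becomes an inner measure once each point of the frame is split into several states. We remove the finiteness assumption and ask how much splitting is needed. On an arbitrary algebra of sets, the functions that arise in this way from countably additive probabilities are exactly the belief functions that are continuous from above. For a continuous belief function on the Borel sets of a Polish space, we attach a cardinal $d(s)$ to each point $s$, and show that $d(s)$ states per point are necessary and $d(s)+1$ are sufficient. We determine exactly when the extra state can be saved, provided the set of points at which it is withheld is Borel. In particular, if such a belief function gives every point plausibility 0, then it agrees on the Borel sets with an inner measure on the frame itself. For arbitrary sets of reals in place of Polish spaces, this last statement is independent of ZFC. Finally, for propositional languages of any cardinality, we determine which sets of states, among those in which every truth assignment occurs, carry a probability structure equivalent to a given Dempster-Shafer structure.

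*Key words:* belief function, inner measure, nonmeasurable set, Dempster-Shafer theory, random set.

## 1. Introduction

An agent who cannot give every event a probability has two well-known options. She can use a belief function (Dempster 1967; Shafer 1976), or she can leave some events nonmeasurable and use their inner measures. Fagin and Halpern (1991, theorem 3.3) proved that the two options describe the same degrees of belief in the formulas of a language with finitely many primitive propositions. In terms of sets, their result says that for a belief function Bel on a finite set $S$, there are a probability space $(\Omega,\mathcal X,\mu)$ and a surjection $f:\Omega\to S$ such that

$$\mathrm{Bel}(A)=\mu_*(f^{-1}(A))\quad\text{for every event }A.\tag{1}$$

The construction changes the agent's set of possible worlds, since each point $s$ is replaced by all the states in $f^{-1}(s)$. Some change is unavoidable. Fagin and Halpern observe that even on a frame with two points, one cannot always take $\Omega=S$. This leaves two questions. Which belief functions on infinite frames have a representation (1)? And if $\Omega$ and $f$ are given in advance, when can $\mathcal X$ and $\mu$ be found?

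We answer the first question for every algebra of events: the necessary and sufficient condition is continuity along decreasing sequences (theorem 3.2). Known representations by random sets give (1) in special cases, but they cannot give it in all cases (Sect. 6).

Our main result, theorem 4.1, concerns the second question. For a continuous belief function on a σ-algebra containing the singletons, we identify two obstructions. One is local: each point $s$ needs a certain number $d(s)$ of states. The other is global: where no states are left over, plausibility must be determined by finite sets. On the Borel sets of a Polish space there are no further obstructions, provided the points with no states left over form a Borel set. It follows that on such frames the local bound is always correct to within one state per point.

One consequence is that the most direct converse to "every inner measure is a belief function," although false on two points, is often true on a continuum. *Every continuous belief function on the Borel sets of a Polish space that gives each point plausibility 0 is the restriction of an inner measure on that same space.* On a finite frame, such a representation forces the focal sets to be disjoint. On a continuum, two independently chosen focal sets may intersect with probability 1.

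Section 2 collects the background. Section 3 treats arbitrary frames, and Sect. 4 counts states. Section 5 returns to formulas. Section 6 discusses earlier work, and Sect. 7 concludes.

## 2. Probability theory and belief functions

We work in ZFC, and all probability measures are countably additive. For a probability space $(\Omega,\mathcal X,\mu)$, the inner and outer measures are written $\mu_*$ and $\mu^*$, so that $\mu^*(X)=1-\mu_*(\Omega\setminus X)$. Every $X\subseteq\Omega$ has a *cover*, that is, a measurable $H\supseteq X$ with $\mu(H)=\mu^*(X)$. A measurable $H\supseteq X$ is a cover of $X$ iff $X$ meets every measurable subset of $H$ of positive measure. In this case we also say that $X$ is *thick in* $H$. A countable union of covers is a cover of the union (see Halmos 1950).

For measurable $E$, let $\mathrm{size}(E)$ be the least cardinality of a set that is thick in $E$. Thus $\mathrm{size}(E)=0$ iff $E$ is null. Write $\lambda$ for Lebesgue measure, $\mathfrak c$ for the cardinality of the continuum, and $\nu$ for the least cardinality of a set of reals that is not Lebesgue null. We have $\aleph_1\le\nu\le\mathfrak c$.

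A *standard Borel space* is a Polish space, possibly finite or countable, with its Borel sets. We use the following facts about such spaces (Kechris 1995, Sects. 14, 17, and 21).

- Borel sets and their projections are analytic, and so is the intersection of two analytic sets.
- An analytic set is countable or has cardinality $\mathfrak c$.
- An analytic set is measurable for the completion of every Borel probability measure.
- A Borel probability measure that vanishes on points is Borel isomorphic to $\lambda$ on $[0,1]$.

Call a point *heavy* if it has positive measure.

**Lemma 2.1**

*For a probability measure on a standard Borel space:*

1. *Every set of fewer than $\nu$ nonheavy points is contained in a null Borel set.*
2. *For Borel $E$, $\mathrm{size}(E)$ is the number of heavy points of $E$ if these carry all the measure of $E$. Otherwise it is $\nu$.*

*Proof*

There are only countably many heavy points, and those in $E$ belong to every set that is thick in $E$. On the rest of $E$, the measure is either zero or isomorphic to a multiple of $\lambda$. This gives (1), and reduces (2) to the case of $\lambda$. A thick subset of the unit interval is not null, so it has at least $\nu$ elements. Conversely, take the union of the rational translates, modulo 1, of a nonnull set of cardinality $\nu$. By the Lebesgue density theorem, its cover has measure 1. ∎

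A *frame* $(S,\Sigma)$ is a nonempty set with an algebra of subsets. A *belief function* on it is a map $\mathrm{Bel}:\Sigma\to[0,1]$ with $\mathrm{Bel}(\emptyset)=0$, $\mathrm{Bel}(S)=1$, and

$$\mathrm{Bel}(A_1\cup\dots\cup A_r)\ \ge\sum_{\emptyset\ne I\subseteq\{1,\dots,r\}}(-1)^{|I|+1}\,\mathrm{Bel}\Big(\bigcap_{i\in I}A_i\Big).$$

Its plausibility function is $\mathrm{Pl}(A)=1-\mathrm{Bel}(S\setminus A)$. Following Shafer (1979), we call Bel *continuous* if $\mathrm{Bel}(A_i)\to\mathrm{Bel}(A)$ whenever $A_i$ decreases to $A$ and all these sets are in $\Sigma$. Equivalently, Pl is continuous along increasing sequences.

If $\Sigma$ is finite, there is a unique probability distribution on the nonempty sets $F\in\Sigma$ under which $\mathrm{Bel}(A)$ is the probability that $F\subseteq A$ (Shafer 1976, chap. 2). This is the *mass function*, and the sets of positive mass are *focal*.

For infinite $\Sigma$ we use a standard substitute (Choquet 1954; Kendall 1974; Shafer 1979), which records only the events that the focal set meets. Let $K=\{0,1\}^\Sigma$, put

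$$[A]=\{k\in K: k(A)=1\},$$

and let $\mathcal K$ be the σ-algebra generated by these sets. Each member of $\mathcal K$ depends on only countably many coordinates.

**Proposition 2.2**

*For each belief function there is a unique probability measure $m$ on $\mathcal K$ such that*

$$m([A_1]\cup\dots\cup[A_r])=\mathrm{Pl}(A_1\cup\dots\cup A_r)\tag{2}$$

*for all $A_1,\dots,A_r\in\Sigma$. Up to null sets, $[\emptyset]=\emptyset$, $[S]=K$, and the map $A\mapsto[A]$ preserves inclusions and finite unions. If Bel is continuous, it also preserves the countable unions that belong to $\Sigma$.*

*Proof*

The complements of the sets on the left of (2) are closed under finite intersection and generate $\mathcal K$. This gives uniqueness. For a finite subalgebra $\Sigma_0$, draw $F$ according to the mass function of the restriction of Bel to $\Sigma_0$, and put $k(A)=1$ iff $F$ meets $A$. This defines a measure on $\{0,1\}^{\Sigma_0}$ that satisfies (2). By uniqueness these measures are consistent, so Kolmogorov's extension theorem gives $m$.

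If $A\subseteq B$, then (2) gives $m([A]\cup[B])=m([B])$, so $[A]\subseteq[B]$ up to a null set. Hence $\bigcup_i[A_i]\subseteq[\bigcup_iA_i]$ up to a null set. The two sides have equal measure by (2), together with continuity when the union is infinite. ∎

We call $m$ the *mass measure*. On $K$, the terms null, thick, and size always refer to $m$.

## 3. Belief functions on arbitrary frames

Fix a frame $(S,\Sigma)$ and put $\kappa=|\Sigma|^{\aleph_0}$. Let $f:\Omega\to S$ be any map. We call the elements of $\Omega$ *states*, and say that $\omega$ lies *over* $f(\omega)$. A function $\mathrm{Bel}:\Sigma\to[0,1]$ is *realizable along* $f$ if there is a probability space $(\Omega,\mathcal X,\mu)$ for which (1) holds for all $A\in\Sigma$. Equivalently, $\mu^*(f^{-1}(A))=\mathrm{Pl}(A)$ for all $A\in\Sigma$.

**Proposition 3.1**

*A function that is realizable along some map is a continuous belief function.*

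*Proof*

Inner measures are belief functions (Fagin and Halpern 1991, proposition 3.1). Outer measures are continuous along increasing sequences, since a countable union of covers is a cover. Both properties survive composition with $f^{-1}$. ∎

The converse holds, and one map serves for all continuous belief functions on the frame.

**Theorem 3.2**

*Suppose that $|f^{-1}(W)|\ge\kappa$ for every nonempty $W$ that is a countable intersection of members of $\Sigma$. Then every continuous belief function on $(S,\Sigma)$ is realizable along $f$. In particular, this holds for the projection $S\times\kappa\to S$.*

The proof needs two lemmas, which we shall use again. The idea is to label each state with an element of $K$, and to call a set measurable if membership in it essentially depends only on the label.

A *test* is a triple $(\mathcal A,A,E)$, where $\mathcal A\subseteq\Sigma$ is countable, $A\in\Sigma$, and $E\in\mathcal K$ is a subset of $[A]$ with $m(E)>0$. A pair $(s,k)\in S\times K$ *passes* the test if

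$$s\in A,\qquad k\in E,\qquad\text{and}\qquad k\in[B]\ \text{ for every }B\in\mathcal A\text{ that contains }s.$$

Given a *labelling* $g:\Omega\to K$, a state $\omega$ passes the test if $(f(\omega),g(\omega))$ does. Since $|\mathcal K|\le\kappa$, there are at most $\kappa$ tests.

**Lemma 3.3**

*A belief function is realizable along $f$ iff there is a labelling under which every test is passed by some state.*

*Proof*

Suppose that $\mu$ realizes Bel. For each $A\in\Sigma$ choose a cover $H_A$ of $f^{-1}(A)$, and put $g(\omega)(A)=1$ iff $\omega\in H_A$. Then $g$ is measurable. The image of $\mu$ under $g$ satisfies (2), because unions of covers are covers, so this image is $m$. Given a test $(\mathcal A,A,E)$, the set $g^{-1}(E)$ is therefore a measurable subset of $H_A$ of positive measure. Hence it contains some $\omega\in f^{-1}(A)$. This state passes the test, since $f(\omega)\in B$ always implies $\omega\in H_B$.

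Conversely, suppose that every test is passed under $g$. For countable $\mathcal A\subseteq\Sigma$, put

$$N_{\mathcal A}=\bigcup_{B\in\mathcal A}\big(f^{-1}(B)\setminus g^{-1}([B])\big).$$

Call a set *negligible* if it is contained in some $N_{\mathcal A}$. A countable union of negligible sets is negligible. If $E\in\mathcal K$ and $g^{-1}(E)\subseteq N_{\mathcal A}$, then $m(E)=0$. Otherwise $(\mathcal A,S,E\cap[S])$ would be a test, and a state passing it would lie in $g^{-1}(E)\setminus N_{\mathcal A}$.

Let $\mathcal X$ consist of the sets $X$ that differ by a negligible set from $g^{-1}(E)$ for some $E\in\mathcal K$, and put $\mu(X)=m(E)$. Then $\mathcal X$ is a σ-algebra. By the preceding paragraph, two choices of $E$ for the same $X$ differ by a null set, and choices for disjoint sets have null intersection. So $\mu$ is a well-defined probability measure.

The set $g^{-1}([A])\cup N_{\{A\}}$ contains $f^{-1}(A)$ and has measure $\mathrm{Pl}(A)$. Suppose that some measurable $X\supseteq f^{-1}(A)$ had smaller measure. Choose $E$ and $\mathcal A$ such that $X$ and $g^{-1}(E)$ agree outside $N_{\mathcal A}$. Then $(\mathcal A,A,[A]\setminus E)$ is a test. A state passing it lies in $X$, but in neither $g^{-1}(E)$ nor $N_{\mathcal A}$. This is a contradiction, so $\mu^*(f^{-1}(A))=\mathrm{Pl}(A)$. ∎

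The next lemma shows that continuity makes it possible to pass each test. The frame has no topology, so the compactness in the argument comes from $K$.

**Lemma 3.4**

*Let Bel be continuous and let $(\mathcal A,A,E)$ be a test. There is a nonempty set $W\subseteq A$, a countable intersection of members of $\Sigma$, such that for every $s\in W$ some pair $(s,k)$ passes the test. If $\Sigma$ is a σ-algebra, then moreover $m(E\cap[W])>0$.*

*Proof*

Enlarging $\mathcal A$ only makes the test harder. So we may assume that $E=p^{-1}(E_0)$, where $p:K\to\{0,1\}^{\mathcal A}$ is the restriction map and $E_0$ is Borel. By regularity of Borel measures on compact metrizable spaces, there is a compact $L\subseteq E_0$ such that $E'=p^{-1}(L)$ has positive measure.

Write $\mathcal A$ as an increasing union of finite families $\mathcal A_j$. For $x\in L$, let $B_j(x)$ be the union of those $B\in\mathcal A_j$ with $x(B)=0$. Put

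$$C_j=A\cap\bigcap_{x\in L}B_j(x),\qquad W=\bigcap_j\,(A\setminus C_j).$$

For fixed $j$ there are only finitely many distinct sets $B_j(x)$, so $C_j\in\Sigma$.

Let $s\in W$. The sets $\{x\in L:s\notin B_j(x)\}$ are nonempty and closed, and they decrease with $j$. Hence they have a common element $x$. We have $x(B)=1$ for every $B\in\mathcal A$ that contains $s$. So $(s,k)$ passes the test for any $k$ with $p(k)=x$.

We next show that $E'\cap[C_j]$ is null. For every $\mathcal B\subseteq\mathcal A_j$ whose union contains $C_j$, the set $[C_j]\setminus\bigcup_{B\in\mathcal B}[B]$ is null by proposition 2.2. Each $k\in E'\cap[C_j]$ lies in one of these finitely many null sets, namely the one with $\mathcal B=\{B\in\mathcal A_j:k(B)=0\}$.

Now suppose that $W\in\Sigma$. Since $A=W\cup\bigcup_jC_j$, continuity gives $[A]=[W]\cup\bigcup_j[C_j]$ up to a null set. As $E'\subseteq[A]$, almost all of $E'$ lies in $[W]$. This proves the last assertion. It also shows that $W$ is nonempty in every case, because $\emptyset\in\Sigma$ and $[\emptyset]$ is null. ∎

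*Proof of theorem 3.2*

List the tests in a sequence of length at most $\kappa$, and label one state for each. When a test is reached, fewer than $\kappa$ states have been labelled. So there is an unlabelled state over the set $W$ given by lemma 3.4. Label it so that it passes the test. At the end, label the remaining states arbitrarily and apply lemma 3.3. ∎

## 4. Counting states

In this section $\Sigma$ is a σ-algebra containing all singletons. We write $[s]$ for $[\{s\}]$. Given Bel and $f:\Omega\to S$, put

$$n(s)=|f^{-1}(s)|,\qquad d(s)=\mathrm{size}([s]).$$

Thus $n(s)$ is the supply of states over $s$, and $d(s)$ will turn out to be the demand. Note that $d(s)=0$ iff $\mathrm{Pl}(\{s\})=0$. If $S$ is finite, then $d(s)$ is the number of focal sets that contain $s$.

Call $s$ *tight* if $n(s)=d(s)$ and this number is finite. Let $T$ be the set of tight points. The two obstructions described in the introduction correspond to the following conditions.

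**C1.** $n(s)\ge d(s)$ for every $s\in S$.

**C2.** If $A\in\Sigma$ and $A\subseteq T$, then $\mathrm{Pl}(A)=\sup\{\mathrm{Pl}(F):F\subseteq A,\ F\text{ finite}\}$.

Condition C2 is Shafer's (1979) condensability, required only on the tight points.

**Theorem 4.1**

*Let Bel be a continuous belief function on a σ-algebra $\Sigma$ that contains the singletons.*

1. *If Bel is realizable along $f$, then C1 and C2 hold.*
2. *Conversely, C1 and C2 imply that Bel is realizable along $f$, provided that*

   **(R)** *for every $W\in\Sigma$, either $W\setminus T$ is countable or $|f^{-1}(W\setminus T)|\ge\kappa$.*
3. *If $(S,\Sigma)$ is standard Borel and $S\setminus T$ is analytic (for example, if $T$ is Borel), then Bel is realizable along $f$ iff C1 and C2 hold.*

*Proof*

For $A\in\Sigma$, choose finite subsets of $A$ whose plausibilities approach the supremum over all finite subsets, and let $A^\circ$ be their union. By continuity, $\mathrm{Pl}(A^\circ)$ equals this supremum, and so does $\mathrm{Pl}(A^\circ\cup\{s\})$ for every $s\in A$. Hence

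$$m([s]\setminus[A^\circ])=0\quad\text{for every }s\in A.\tag{3}$$

The equality in C2 says that $[A]\setminus[A^\circ]$ is null.

(1) Take a labelling $g$ as in lemma 3.3. The tests $(\emptyset,\{s\},E)$ show that $Y_s=g(f^{-1}(s))\cap[s]$ is thick in $[s]$. This gives C1.

Suppose that C2 fails for $A$. Then $(\emptyset,A,[A]\setminus[A^\circ])$ is a test. Let $\omega$ pass it, and put $s=f(\omega)$. Since $s\in A$, the point $s$ is tight. By (3), the set $Y_s\cap[A^\circ]$ is still thick in $[s]$. But it does not contain $g(\omega)$, so it has at most $n(s)-1$ elements. This contradicts $n(s)=d(s)$.

(2) We label in two stages. First, for each $s$, use $d(s)$ states over $s$ to carry the elements of a set that is thick in $[s]$. Call the other states *spare*. When $n(s)$ is infinite, we arrange that $n(s)$ states over $s$ are spare. Every point outside $T$ then has at least one spare state over it.

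Call a test $(\mathcal A,A,E)$ *local* if $m(E\cap[s])>0$ for some $s\in A$. For such an $s$, the set

$$E\cap[s]\cap\bigcap\{[B]:s\in B\in\mathcal A\}$$

has the same measure as $E\cap[s]$, by proposition 2.2. So it contains the label of a state over $s$. Thus every local test is already passed.

Now consider a test that is not local, and take $W$ from lemma 3.4. We claim that $W\setminus T$ is uncountable. Suppose not. Then $W\cap T\in\Sigma$, and

$$C=(W\cap T)^\circ\cup(W\setminus T)$$

is a countable subset of $A$. By C2 and proposition 2.2, $[W]=\bigcup_{s\in C}[s]$ up to a null set. Since $m(E\cap[W])>0$, the test is local, a contradiction.

By (R), at least $\kappa$ states lie over $W\setminus T$. For each $s\notin T$, the number $n(s)$ is at most $\aleph_0$ times the number of spare states over $s$. As $\kappa$ is uncountable, at least $\kappa$ spare states lie over $W$. We can therefore go through the nonlocal tests as in the proof of theorem 3.2, labelling a new spare state to pass each one. Lemma 3.3 completes the argument.

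(3) Here $\kappa=\mathfrak c$. For $W\in\Sigma$, the set $W\setminus T$ is analytic, so it is countable or has cardinality $\mathfrak c$. Under C1, each of its points has a state over it. Hence (R) holds. ∎

**Corollary 4.2**

*Let Bel be a continuous belief function on a standard Borel space. For realizability along $f$, it is necessary that $n(s)\ge d(s)$ for all $s$, and sufficient that $n(s)\ge d(s)+1$ for all $s$, where the sum is a cardinal sum. If $S$ is countable, the necessary condition is also sufficient.*

*Proof*

If $n(s)\ge d(s)+1$ for all $s$, then $T$ is empty. If $S$ is countable, then $T$ is Borel and C2 follows from continuity. ∎

We now turn to the case in which no new states are allowed.

**Corollary 4.3**

*Let Bel be a belief function on a standard Borel space $(S,\Sigma)$, and suppose that $P=\{s:\mathrm{Pl}(\{s\})>0\}$ is Borel. There is a probability space $(S,\mathcal X,\mu)$ with $\mu_*=\mathrm{Bel}$ on $\Sigma$ iff*

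1. *Bel is continuous;*
2. *for all $s\in S$ and $A\in\Sigma$, the difference $\mathrm{Pl}(A\cup\{s\})-\mathrm{Pl}(A)$ is either $0$ or $\mathrm{Pl}(\{s\})$; and*
3. *$\mathrm{Pl}(A)=\sup\{\mathrm{Pl}(F):F\subseteq A,\ F\text{ finite}\}$ for every Borel $A\subseteq P$.*

*In particular, such a space exists whenever Bel is continuous and every point has plausibility $0$.*

*Proof*

We first show that condition 2 holds at $s$ iff $d(s)\le1$. The difference in condition 2 is $m([s]\setminus[A])$, so both statements hold if $[s]$ is null. Assume that it is not.

If a single point is thick in $[s]$, then every measurable subset of $[s]$ has measure $0$ or $m([s])$, which gives condition 2. Conversely, condition 2 says that every coordinate of $K$ is almost surely constant on $[s]$. Let $k$ be the point with these constant values. The conditional measure given $[s]$ agrees with the point mass at $k$ on cylinder sets, and hence on $\mathcal K$. So $\{k\}$ is thick in $[s]$.

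Now take $f$ to be the identity. Then C1 is condition 2. When it holds, $T=P$, and C2 is condition 3. Apply proposition 3.1 and theorem 4.1. ∎

**Example 4.4**

Choose two independent uniform points of $[0,1]$, and let $\mathrm{Bel}(A)=\lambda(A)^2$ be the probability that both lie in the Borel set $A$. This belief function is continuous and gives each point plausibility 0. So there is a probability measure, on some σ-algebra of subsets of $[0,1]$, under which every Borel set $A$ has inner measure $\lambda(A)^2$.

Similarly, suppose that an observation confines a target to a line in the plane, whose direction and signed distance from the origin have a joint density. Let $\mathrm{Bel}(A)$ be the probability that the line lies in the Borel set $A$. (This event has analytic complement, so it has a probability.) Again Bel is the restriction of an inner measure on the frame itself, although two independent lines of this kind almost surely intersect. In contrast, on a finite frame the condition $d(s)\le1$ says that the focal sets are disjoint. ∎

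The next example shows that the extra state in corollary 4.2 can be needed.

**Example 4.5**

On $S=[0,1]$, put mass $1/2$ on $S$ and spread the other half uniformly over the singletons. Then $\mathrm{Pl}(A)=(1+\lambda(A))/2$ for nonempty Borel $A$. Condition 2 of corollary 4.3 holds, and $d(s)=1$ for every $s$. Condition 3 fails, since nonempty finite sets have plausibility $1/2$. Thus one state per point is not enough, while two states per point are. ∎

Hypothesis (R) cannot simply be dropped. Indeed, beyond standard Borel spaces the answer depends on set theory.

**Proposition 4.6**

*Consider the following statement: for every nonempty set $S$ of reals, with its relative Borel sets, every continuous belief function that gives each point plausibility $0$ is realizable along the identity. This statement is true under the continuum hypothesis, and false under Martin's axiom with $\mathfrak c>\aleph_1$. Hence it is independent of ZFC, if ZFC is consistent.*

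*Proof*

In this situation $d(s)=0$ and $n(s)=1$ for all $s$, so $T$ is empty. Also $\kappa=\mathfrak c$. The continuum hypothesis therefore gives (R), and theorem 4.1 applies.

Under Martin's axiom, every subset of a set of fewer than $\mathfrak c$ reals is relatively Borel (a result of Silver; see Martin and Solovay 1970). So if $\mathfrak c>\aleph_1$, we can take $|S|=\aleph_1$ and have $\Sigma=2^S$. Split $S$ into uncountable sets $S_0$ and $S_1$. Let Bel be the average of the indicator functions of the two filters

$$\{A:S\setminus A\text{ is countable}\}\quad\text{and}\quad\{A:S_1\setminus A\text{ is countable}\}.$$

The indicator of a proper filter is a belief function, since the right side of the defining inequality is 1 if some $A_i$ is in the filter, and 0 otherwise. Both filters are closed under countable intersection, so Bel is continuous. We have $\mathrm{Pl}(A)=0$ if $A$ is countable, $\mathrm{Pl}(A)=1$ if $A\cap S_1$ is uncountable, and $\mathrm{Pl}(A)=1/2$ otherwise.

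Suppose that $\mu^*=\mathrm{Pl}$, and let $H$ be a cover of $S_0$. Then $H$ and its complement both have measure $1/2$, and hence plausibility $1/2$. But one of them contains uncountably many points of $S_1$, a contradiction. ∎

The same counterexample works in ZFC on the full power set of any uncountable set.

## 5. Reasoning with formulas

Let $\Phi$ be a set of primitive propositions, of any cardinality, and let $V=\{0,1\}^\Phi$ be the compact space of truth assignments. We use the definitions of Fagin and Halpern (1991).

- A *DS structure* $D=(S,\mathrm{Bel},\pi)$ consists of a belief function on $2^S$ and a map $\pi:S\to V$.
- A *probability structure* $M=(\Omega,\mathcal X,\mu,\pi')$ consists of a probability space and a map $\pi':\Omega\to V$.
- The two are *equivalent* if $\mathrm{Bel}(\varphi^D)=\mu_*(\varphi^M)$ for every formula $\varphi$, where $\varphi^D$ and $\varphi^M$ are the sets on which $\varphi$ is true.

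We say that $(\Omega,\pi')$ *carries* $D$ if some probability structure $(\Omega,\mathcal X,\mu,\pi')$ is equivalent to $D$.

The sets of assignments defined by formulas form the algebra $\Sigma$ of clopen subsets of $V$. Put $\mathrm{Bel}_D(U)=\mathrm{Bel}(\pi^{-1}(U))$ for $U\in\Sigma$. This belief function is continuous even if Bel is not: by compactness, a decreasing sequence of clopen sets with clopen intersection is eventually constant. Clearly $(\Omega,\pi')$ carries $D$ iff $\mathrm{Bel}_D$ is realizable along $\pi'$.

**Theorem 5.1**

*Let $D$ be a DS structure over an arbitrary set $\Phi$.*

1. *There is a probability structure equivalent to $D$.*
2. *If $\Phi$ is uncountable, then every $(\Omega,\pi')$ with $\pi'$ onto $V$ carries $D$. In particular, one state per truth assignment suffices.*
3. *If formulas may contain countable conjunctions, then an equivalent probability structure exists iff Bel is continuous on the σ-algebra generated by the sets $p^D$, for $p\in\Phi$.*

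*Proof*

Part (1) is theorem 3.2 applied to $\mathrm{Bel}_D$. For (2), a nonempty countable intersection of clopen sets depends on only countably many coordinates. So it has cardinality $2^{|\Phi|}\ge|\Phi|^{\aleph_0}=\kappa$, and theorem 3.2 applies to $\pi'$.

In (3), the σ-algebra consists exactly of the sets $\varphi^D$ for formulas of the larger language. If Bel is continuous on it, realize this restriction along some $f$ and put $\pi'=\pi\circ f$. Then $\varphi^M=f^{-1}(\varphi^D)$, as required. Conversely, suppose that $M$ is equivalent to $D$ and that the sets $\varphi_i^D$ decrease. By continuity of $\mu_*$,

$$\mathrm{Bel}(\varphi_i^D)=\mu_*\big((\varphi_1\wedge\dots\wedge\varphi_i)^M\big)\ \longrightarrow\ \mu_*\Big(\big(\textstyle\bigwedge_j\varphi_j\big)^M\Big)=\mathrm{Bel}\Big(\bigcap_j\varphi_j^D\Big).\qquad∎$$

For the rest of this section, $\Phi$ is finite or countably infinite, and $m$ is the mass measure of $\mathrm{Bel}_D$. Now $\Sigma$ is countable, so $K$ is compact and metrizable.

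Let $\mathcal F$ be the closed set of those $k\in K$ with $k(\emptyset)=0$, $k(V)=1$, and $k(A\cup B)=\max(k(A),k(B))$ for all $A,B\in\Sigma$. By proposition 2.2, $m(\mathcal F)=1$. For $k\in\mathcal F$, put $F=V\setminus\bigcup\{A:k(A)=0\}$. By compactness, $k(A)=1$ iff $A$ meets $F$. In this way we identify $\mathcal F$ with the family of nonempty closed subsets of $V$. The relation $v\in F$ is closed in $V\times\mathcal F$.

Let $I_v$ be the set of those $F$ in which $v$ is an isolated point. It is the union, over clopen $U\ni v$, of the Borel sets $\{F:F\cap U=\{v\}\}$. For fixed $U$ these sets are disjoint as $v$ varies, so only countably many $I_v$ have positive measure. Given $(\Omega,\pi')$, put

$$e(v)=\mathrm{size}(I_v),\qquad n(v)=|\pi'^{-1}(v)|,\qquad T_0=\{v:n(v)=e(v)<\aleph_0\}.$$

Lemma 2.1 gives $e(v)$ explicitly. It is the number of heavy sets in which $v$ is isolated, unless the nonheavy members of $I_v$ have positive measure, in which case it is $\nu$.

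**Theorem 5.2**

*Let $\Phi$ be countable, and suppose that the range $R$ of $\pi'$ is analytic. Then $(\Omega,\pi')$ carries $D$ iff the following conditions hold.*

**F1.** *$n(v)\ge e(v)$ for every $v\in V$.*

**F2.** *In every heavy $F$, the points that are isolated in $F$ or lie outside $T_0$ form a dense subset.*

**F3.** *If $C\subseteq V$ is countable and $n(v)<\nu$ for all $v\in C$, then $(F\cap R)\setminus C$ is dense in $F$ for almost every nonheavy $F$.*

*Proof*

Every test $(\mathcal A,U,E)$ can be replaced by the harder test $(\Sigma,U,E\cap\mathcal F)$. So it suffices to consider pairs $(U,E)$, where $U$ is clopen and $E\subseteq\mathcal F\cap[U]$ is Borel of positive measure. A state over $v$ with label $F$ passes $(U,E)$ iff $F\in E$ and $v\in U\cap F$.

*Necessity.* Take a labelling as in lemma 3.3. If $E\subseteq I_v$ has positive measure, then so does $E'=\{F\in E:F\cap U=\{v\}\}$ for some $U$. A state passing $(U,E')$ lies over $v$. Thus the labels in $I_v$ of the states over $v$ form a thick subset of $I_v$, which proves F1. It also follows that if $v\in T_0$, then every state over $v$ has its label in $I_v$.

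If $F$ is heavy and meets $U$, then some state passes $(U,\{F\})$. It lies over a point $v\in U\cap F$, and if $v\in T_0$, then $F\in I_v$. This proves F2.

Let $C$ be as in F3. By lemma 2.1, applied to each $v\in C$, the nonheavy labels of states over $C$ lie in a null Borel set $N$. Suppose that F3 fails. Then for some $U$, the nonheavy sets $F$ that meet $U$ but miss $(U\cap R)\setminus C$ form a set that is not null. This set has analytic complement, so it contains a Borel set $E$ of positive measure that is disjoint from $N$. A state passing $(U,E)$ must lie over $C$. Its label then belongs to both $E$ and $N$, a contradiction.

*Sufficiency.* Call $v$ *large* if $n(v)\ge\nu$. Note that $T_0\cap R$ is countable, since $e(v)>0$ on this set. We label in three stages.

First, over each large $v$, assign the elements of a thick subset of $\{F:v\in F\}$ as labels. By lemma 2.1, at most $\nu$ states are needed for this. Over every other $v$, use $e(v)$ states for a thick subset of $I_v$. By F1, this can be done so that a spare state remains over each $v\notin T_0$.

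Second, consider the countably many pairs $(U,F)$ such that $F$ is heavy and meets $U$, but has no isolated point in $U$. By F2, the set $(F\cap U)\setminus T_0$ is dense in $F\cap U$, and hence infinite. Choose a point of this set for each pair, with all choices distinct, and label a spare state over it with $F$.

Third, for each test $(U,E)$, consider the analytic set

$$Q=\{v\in U\cap R:\ v\in F\text{ for some }F\in E\}.$$

If $Q$ is uncountable, it contains $\mathfrak c$ points outside $T_0$ that were not chosen in the second stage. There are at most $\mathfrak c$ tests. So by transfinite recursion we can choose such a point $v$ for each test with $Q$ uncountable, with all choices distinct. Label a spare state over $v$ with some $F\in E$ that contains $v$. Label all remaining states arbitrarily.

We check that every test $(U,E)$ is passed. Suppose that $E$ has a heavy member $F$. If $F$ has an isolated point $v\in U$, then the first stage gave the label $F$ to a state over $v$. Otherwise the second stage applies. If $Q$ is uncountable, the third stage applies.

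In the remaining case, $Q$ is countable and $E$ has no heavy member. Apply F3 to the set of points of $Q$ that are not large. It shows that almost every $F\in E$ contains a large point of $Q$. Hence, for some large $v\in Q$, the set $\{F\in E:v\in F\}$ has positive measure. The first stage gave a member of this set as a label to a state over $v$, and this state passes the test. Lemma 3.3 now applies. ∎

**Corollary 5.3**

*Suppose that $\Phi$ is finite, or that $\Phi$ is countable and $\pi'$ is onto $V$. Then $(\Omega,\pi')$ carries $D$ iff every assignment $v$ occurs at least $e(v)$ times.*

*Proof*

We show that F1 implies F2 and F3. If $\Phi$ is finite, then every point of $V$ is isolated and almost every $F$ is heavy, so both conditions hold.

If $R=V$, then $T_0$ is countable. A nonempty countable compact subset of $V$ has an isolated point. So a nonempty set $F\cap U$ that is contained in $T_0$ has a point that is isolated in $F$, which gives F2. Likewise, if $C$ is as in F3 and $F\setminus C$ is not dense in $F$, then $F\in I_v$ for some $v\in C$. For $v\in C$ we have $e(v)\le n(v)<\nu$, so almost every member of $I_v$ is heavy, by lemma 2.1. This gives F3. ∎

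For finite $\Phi$, the least possible number of states is therefore the sum of the cardinalities of the focal sets of $\mathrm{Bel}_D$. The construction of Fagin and Halpern attains this number when it is applied to $\mathrm{Bel}_D$ and the sets of mass 0 are discarded. For infinite $\Phi$, the minimum can be uncountable even when $D$ is countable.

**Example 5.4**

Let $S=\{1,2,\dots\}$ and $\Phi=\{p_1,p_2,\dots\}$, with $p_i$ true only at $i$. Form a random subset of $S$ by tossing a fair coin for each point, and let $\mathrm{Bel}(A)$ be the probability that this subset lies in $A$. By (2), the coordinates of $K$ that correspond to the $p_i$ are independent fair bits. So no $F$ is heavy, and $\mathrm{size}(\mathcal F)=\nu$.

The tests $(V,E)$ show that every equivalent probability structure has at least $\nu$ states. This many suffice. For each clopen $U$, take a thick subset of $\mathcal F\cap[U]$ of cardinality at most $\nu$. For each of its members $F$, create a state with label $F$ and with truth assignment in $F\cap U$. ∎

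## 6. Related work

Our starting point is the work of Fagin and Halpern (1991), who in turn credit Ruspini (1987) with a closely related interpretation of belief. Their theorem 3.3 assumes finitely many primitive propositions, and their corollary 3.6 assumes a finite frame. For an infinite language, they obtain a separate structure for each finite fragment. Our labels generalize their states $(A,s)$, in which $A$ is a subset of the frame containing $s$. The finite cases of our counting results follow easily from the uniqueness of the mass function, and we claim no novelty for them.

For infinite frames, the closest work is that of Shafer (1979). Building on Choquet (1954), he represents every belief function by an intersection-preserving map into a probability algebra, and he studies continuity and condensability. Modulo null sets, our map $A\mapsto[A]$ is the dual of such a map. The construction of $m$ from random zero-one functions is familiar from Kendall (1974) and Matheron (1975). These representations do not place a measure on a prescribed set of states, which is what lemmas 3.3 and 3.4 accomplish.

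A second line of work represents belief functions by random sets, that is, by the multivalued mappings of Dempster (1967). The Choquet-Kendall-Matheron theorem does so under topological hypotheses. Ross (1986) treats abstract families of sets, and Terán (2019) treats open test sets in Polish spaces. Suppose that $\mathrm{Bel}(A)$ is the probability of $\{x:\Gamma(x)\subseteq A\}$, where $\Gamma$ has nonempty values. Then (1) holds on the graph $\{(x,s):s\in\Gamma(x)\}$, with the measurable sets pulled back from the first coordinate. So the bare existence of a representation is not new where a random set is available. In particular, part (1) of theorem 5.1 can also be obtained from Choquet's work.

This argument does not allow the states to be prescribed. Nor does it reach every continuous belief function. For example, suppose that Lebesgue inner measure on all subsets of $[0,1]$ came from a random set $\Gamma$. The probability that $\Gamma$ meets two given disjoint rational intervals would be 0, so $\Gamma$ would almost surely be a singleton. Lebesgue inner measure would then be additive on all sets, which it is not.

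In decision theory, Gul and Pesendorfer (2014) use nonmeasurable acts on a sufficiently rich state space to model ambiguity, and relate the resulting inner probabilities to Dempster-Shafer theory; see also Grant, Roorda, and Yang (2025). Our results quantify how rich a state space must be to represent a given belief function.

The transfinite selection of one new point for each requirement goes back to Bernstein (1908). The transfer of a measure to a thick set is also classical (see Halmos 1950). We are not aware of an earlier characterization of the admissible state spaces on infinite frames, or of an earlier version of corollary 4.3 for uncountable frames.

## 7. Conclusions

The correspondence between belief functions and inner measures holds on every frame, with continuity as the only condition. On standard Borel frames, the number of states it requires is determined point by point, to within one. When points have plausibility 0, a continuous belief function on such a frame requires no new states at all.

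Two limitations remain. On uncountable frames our constructions use the axiom of choice, so they give no explicit description of the measurable sets. Also, the sufficiency part of theorem 4.1 depends on hypothesis (R), which by proposition 4.6 cannot be omitted. It would be interesting to know how far (R) can be weakened.

## References

Bernstein, F. 1908. Zur Theorie der trigonometrischen Reihe. *Berichte der Königlich Sächsischen Gesellschaft der Wissenschaften zu Leipzig*, **60**: 325–338.

Choquet, G. 1954. Theory of capacities. *Annales de l'Institut Fourier*, **5**: 131–295.

Dempster, A.P. 1967. Upper and lower probabilities induced by a multivalued mapping. *Annals of Mathematical Statistics*, **38**: 325–339.

Fagin, R., and Halpern, J.Y. 1991. Uncertainty, belief, and probability. *Computational Intelligence*, **7**: 160–173.

Grant, S., Roorda, B., and Yang, J. 2025. Expected balanced uncertain utility. *Theoretical Economics*, **20**: 1–25.

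Gul, F., and Pesendorfer, W. 2014. Expected uncertain utility theory. *Econometrica*, **82**: 1–39.

Halmos, P. 1950. *Measure theory*. Van Nostrand, New York.

Kechris, A.S. 1995. *Classical descriptive set theory*. Springer, New York.

Kendall, D.G. 1974. Foundations of a theory of random sets. In *Stochastic geometry*. Wiley, London, pp. 322–376.

Martin, D.A., and Solovay, R.M. 1970. Internal Cohen extensions. *Annals of Mathematical Logic*, **2**: 143–178.

Matheron, G. 1975. *Random sets and integral geometry*. Wiley, New York.

Ross, D. 1986. Random sets without separability. *Annals of Probability*, **14**: 1064–1069.

Ruspini, E.H. 1987. The logical foundations of evidential reasoning. Technical Note 408, SRI International, Menlo Park, CA.

Shafer, G. 1976. *A mathematical theory of evidence*. Princeton University Press, Princeton, NJ.

Shafer, G. 1979. Allocations of probability. *Annals of Probability*, **7**: 827–839.

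Terán, P. 2019. Choquet theorem for random sets in Polish spaces and beyond. In *Uncertainty modelling in data science*. Springer, Cham.
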